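# A Short Convergence Proof for Stochastic Weakly-Convex-Concave Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Rafique, Lin and Yang showed that a stagewise primal-dual stochastic subgradient method finds a nearly $\epsilon$-stationary point of a weakly-convex-concave min-max problem in $O(1/\epsilon^6)$ iterations. We give a short, self-contained proof for the same algorithm, parameters and assumptions: compact convex domains, unbiased subgradients with bounded second moments, and no smoothness. The proof compares each stage with one fixed saddle point and never estimates a duality gap. It also covers their weakly concave case, provided that the Minty variational inequality has a solution and the proximal point is defined with the algorithm's own coefficient. An example shows that their weakly concave theorem is false as printed, without the Minty condition.

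## 1 Introduction

This note concerns the problem

$$\min_{\mathbf x\in\mathcal X}\max_{\mathbf y\in\mathcal Y} f(\mathbf x,\mathbf y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are compact convex sets and $f$ is weakly convex in $\mathbf x$, possibly non-smooth, and accessed through stochastic subgradients. Distributionally robust learning with a non-convex loss is a typical instance. Liu, Rafique, Lin and Yang [9] solve (1) through a sequence of convex-concave proximal subproblems. Their main result, Theorem 1 of [9], is an $O(1/\epsilon^6)$ complexity bound when $f$ is concave in $\mathbf y$. Their Theorem 2 asserts the same bound when $f$ is weakly concave in $\mathbf y$. The analyses appear in [12] and [10], respectively.

The existing route for the concave case [12] follows the proximally guided framework of [4] and measures the error of a stage in function value. This error contains a maximum over $\mathbf y$ whose maximizer depends on the samples. Unbiasedness therefore does not remove the noise, and the standard remedy is an auxiliary sequence of iterates [11]. The function-value error must then be converted into a distance to the proximal point. Later work treats other algorithms: SAPD+ attains $O(1/\epsilon^6)$ under smoothness [14], and stochastic two-timescale descent-ascent has an $O(1/\epsilon^8)$ guarantee [8].

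We ask *whether the function-value error is needed at all*, and show that it is not. A saddle point of the subproblem is fixed before the stage draws any sample, so the noise has mean zero against it. Comparing with this point bounds the *primal distance* to the proximal point, although the dual iterates need not converge. This distance is exactly the error in the descent of the Moreau envelope. No auxiliary sequence and no conversion are required.

- For $f$ concave in $\mathbf y$, we prove Theorem 1 of [9] in full, with explicit constants and no logarithmic factor.
- For $f$ weakly concave in $\mathbf y$, we prove the same rate under the Minty condition and with the proximal coefficient used in [10]. The statement printed in [9] omits that condition, and we give a counterexample to it.

The individual tools are known. Testing the Moreau envelope at the previous proximal point is due to Davis and Drusvyatskiy [3]. We take the summation with increasing weights from stagewise analyses [2, 10], and the potential for the Minty case from [10]. The closest arguments we know also combine a distance to the proximal point with envelope descent. Hu et al. [7] do so under strong concavity, and Wu et al. [13] do so for smooth finite sums after adding a strongly concave regularizer. Our observation is that this combination applies to the unmodified algorithm of [9], with neither smoothness nor strong concavity.

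## 2 Preliminaries

Norms are Euclidean, $\partial$ is the Fréchet subdifferential, $\pi_S$ is the projection onto $S$, and $1_S$ is the indicator function of $S$. Write $\mathbf z=(\mathbf x,\mathbf y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$, and set

$$\mathcal A(\mathbf z)=\partial_x f(\mathbf z)\times\partial_y[-f](\mathbf z).$$

A function $h$ on a convex set is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. Each $\boldsymbol\zeta\in\partial h(\mathbf u)$ then satisfies

$$h(\mathbf u')\ge h(\mathbf u)+\langle\boldsymbol\zeta,\mathbf u'-\mathbf u\rangle-\tfrac\rho2\|\mathbf u'-\mathbf u\|^2.\tag{2}$$

We call $h$ weakly concave if $-h$ is weakly convex. The following is the assumption of [9], with $M^2=M_x^2+M_y^2$.

**Assumption 1.** *(i) $\mathcal X$ and $\mathcal Y$ are nonempty, compact and convex, $\mathcal Z$ has diameter $D$, and $f$ is finite on $\mathcal Z$. (ii) Every $f(\cdot,\mathbf y)$ is $\rho$-weakly convex, where $\rho>0$. (iii) Every $f(\mathbf x,\cdot)$ is concave (Case C), or every $f(\mathbf x,\cdot)$ is $\rho$-weakly concave (Case W). (iv) At any $\mathbf z\in\mathcal Z$, an oracle draws a fresh sample and returns $\mathbf g$ with $\mathbb E\mathbf g\in\mathcal A(\mathbf z)$ and $\mathbb E\|\mathbf g\|^2\le M^2$.*

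Since $\|\mathbb E\mathbf g\|\le M$, applying (2) in each variable shows that $f$ is continuous on $\mathcal Z$.

Let $\psi(\mathbf x)=\max_{\mathbf y\in\mathcal Y}f(\mathbf x,\mathbf y)$ on $\mathcal X$, and $\psi=+\infty$ elsewhere. As a maximum of $\rho$-weakly convex functions, $\psi$ is $\rho$-weakly convex. Its Moreau envelope with parameter $\gamma=1/(2\rho)$ is

$$\psi_\gamma(\mathbf x)=\min_{\mathbf u\in\mathcal X}\{\psi(\mathbf u)+\rho\|\mathbf u-\mathbf x\|^2\}.\tag{3}$$

The objective in (3) is strongly convex, so it has a unique minimizer $\mathbf x^+=\mathrm{prox}_{\gamma\psi}(\mathbf x)$. Optimality gives $2\rho(\mathbf x-\mathbf x^+)\in\partial\psi(\mathbf x^+)$, hence

$$\mathrm{Dist}(\mathbf 0,\partial\psi(\mathbf x^+))\le2\rho\|\mathbf x-\mathbf x^+\|.\tag{4}$$

Near stationarity of $\mathbf x$ thus follows from a bound on $\|\mathbf x-\mathbf x^+\|$.

We use the classical minimax theorem in the following form. *If $F$ is continuous on $\mathcal Z$, strongly convex in $\mathbf x$ and concave in $\mathbf y$, then there is $(\mathbf x^\circ,\mathbf y^\circ)\in\mathcal Z$ with*

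$$F(\mathbf x^\circ,\mathbf y)\le F(\mathbf x^\circ,\mathbf y^\circ)\le F(\mathbf x,\mathbf y^\circ)\qquad\text{for all }(\mathbf x,\mathbf y)\in\mathcal Z.\tag{5}$$

For completeness, here is the textbook argument [5, Chapter VI]. Let $\mathbf y^\circ$ maximize $d(\mathbf y)=\min_{\mathbf x}F(\mathbf x,\mathbf y)$. Given $\mathbf y$ and $s\in[0,1]$, put $\mathbf y_s=(1-s)\mathbf y^\circ+s\mathbf y$, and let $\mathbf x_s$ minimize $F(\cdot,\mathbf y_s)$. Concavity gives $d(\mathbf y^\circ)\ge F(\mathbf x_s,\mathbf y_s)\ge(1-s)d(\mathbf y^\circ)+sF(\mathbf x_s,\mathbf y)$, so $F(\mathbf x_s,\mathbf y)\le d(\mathbf y^\circ)$ for $s>0$. As $s\downarrow0$, compactness and uniqueness force $\mathbf x_s$ to converge to the minimizer $\mathbf x^\circ$ of $F(\cdot,\mathbf y^\circ)$. This proves (5).

## 3 The Stagewise Method and Its Convergence

We restate Algorithms 1 and 2 of [9] with the parameters of its theorems:

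$$\gamma=\frac1{2\rho},\qquad\eta_k=\frac c{k+1},\qquad T_k=(k+1)^2,\qquad\theta_k=(k+1)^\alpha,$$

where $c>0$ and $\alpha\ge1$.

> **Algorithm 1.** Given $\mathbf z_0\in\mathcal Z$, repeat for $k=0,\dots,K-1$:
>
> 1. In Case C, set $F_k=f+\rho\|\mathbf x-\mathbf x_k\|^2$. In Case W, set $F_k=f+\rho\|\mathbf x-\mathbf x_k\|^2-\rho\|\mathbf y-\mathbf y_k\|^2$.
> 2. Starting from $\mathbf z^0=\mathbf z_k$, take $T_k$ steps $\mathbf z^{t+1}=\pi_{\mathcal Z}[\mathbf z^t-\eta_k\mathbf g^t]$. Here $\mathbf g^t$ is the oracle's answer at $\mathbf z^t$, plus $2\rho(\mathbf x^t-\mathbf x_k,\mathbf 0)$ in Case C or $2\rho(\mathbf z^t-\mathbf z_k)$ in Case W.
> 3. Let $\mathbf z_{k+1}$ be the average of $\mathbf z^0,\dots,\mathbf z^{T_k-1}$ in Case C, or a uniformly sampled one of them in Case W.
>
> Return $\mathbf z_\tau$, where $\tau\in\{0,\dots,K-1\}$ is drawn independently with probabilities proportional to $\theta_k$.

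The algorithm makes $\sum_{k<K}T_k\le K^3$ oracle calls. Define

$$G=M+2\rho D,\qquad B=\frac{D^2}{2c}+\frac{cG^2}2.$$

**Theorem 1.** *Under Assumption 1 in Case C, with $\mathbf x_k^+=\mathrm{prox}_{\gamma\psi}(\mathbf x_k)$,*

$$\mathbb E\,\mathrm{Dist}^2(\mathbf 0,\partial\psi(\mathbf x_\tau^+))\le4\rho^2\,\mathbb E\|\mathbf x_\tau-\mathbf x_\tau^+\|^2\le\frac{4\rho(\alpha+1)(\rho D^2+2B)}K.$$

*Thus $K=O(1/\epsilon^2)$ stages and $O(1/\epsilon^6)$ iterations make the right side at most $\epsilon^2$.*

For Case W, stationarity is measured by the set $\mathcal S(\mathbf z)=\partial_x[f+1_{\mathcal X}](\mathbf z)\times\partial_y[-f+1_{\mathcal Y}](\mathbf z)$, as in [10].

**Theorem 2.** *Let Assumption 1 hold in Case W. Assume also the Minty condition: some $\mathbf z_*\in\mathcal Z$ satisfies $\langle\boldsymbol\zeta,\mathbf z-\mathbf z_*\rangle\ge0$ for all $\mathbf z\in\mathcal Z$ and $\boldsymbol\zeta\in\mathcal A(\mathbf z)$. Let $\mathbf z_k^+$ be the unique saddle point of $F_k$. Then*

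$$\mathbb E\,\mathrm{Dist}^2(\mathbf 0,\mathcal S(\mathbf z_\tau^+))\le4\rho^2\,\mathbb E\|\mathbf z_\tau-\mathbf z_\tau^+\|^2\le\frac{8\rho(\alpha+1)(\rho D^2+3B)}K.$$

*Again $O(1/\epsilon^6)$ iterations make the right side at most $\epsilon^2$.*

### 3.1 Proof of Theorem 1

Let $\mathbb E_k$ denote expectation conditional on the history before stage $k$. Let $\mathbf h^t$ be the mean of $\mathbf g^t$ given the history before step $t$. Then $\mathbf h^t\in\partial_xF_k(\mathbf z^t)\times\partial_y[-F_k](\mathbf z^t)$ and $\mathbb E_k\|\mathbf g^t\|^2\le G^2$.

**Step 1: a stage approaches the proximal point.** Condition on the history before stage $k$, and fix any $\mathbf w\in\mathcal Z$. Projection is non-expansive, so

$$\mathbb E_k\|\mathbf z^{t+1}-\mathbf w\|^2\le\mathbb E_k\|\mathbf z^t-\mathbf w\|^2-2\eta_k\mathbb E_k\langle\mathbf h^t,\mathbf z^t-\mathbf w\rangle+\eta_k^2G^2.$$

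Summing over $t$ gives

$$\frac1{T_k}\sum_{t<T_k}\mathbb E_k\langle\mathbf h^t,\mathbf z^t-\mathbf w\rangle\le\frac{D^2}{2\eta_kT_k}+\frac{\eta_kG^2}2=\frac B{k+1}.\tag{6}$$

Choose $\mathbf w=(\mathbf x^\circ,\mathbf y^\circ)$ to be a saddle point of $F_k$. By (5), $\mathbf x^\circ$ minimizes $\max_{\mathbf y}F_k(\cdot,\mathbf y)=\psi+\rho\|\cdot-\mathbf x_k\|^2$, so $\mathbf x^\circ=\mathbf x_k^+$. The function $F_k$ is $\rho$-strongly convex in $\mathbf x$ and concave in $\mathbf y$. Adding its two subgradient inequalities at $\mathbf z^t$ and then using (5), we obtain

$$\begin{aligned}\langle\mathbf h^t,\mathbf z^t-\mathbf w\rangle&\ge F_k(\mathbf x^t,\mathbf y^\circ)-F_k(\mathbf x_k^+,\mathbf y^t)+\tfrac\rho2\|\mathbf x^t-\mathbf x_k^+\|^2\\&\ge\tfrac\rho2\|\mathbf x^t-\mathbf x_k^+\|^2.\end{aligned}\tag{7}$$

Since $\mathbf x_{k+1}$ is the average of the $\mathbf x^t$, Jensen's inequality with (6) and (7) yields

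$$\rho\,\mathbb E_k\|\mathbf x_{k+1}-\mathbf x_k^+\|^2\le\frac{2B}{k+1}.\tag{8}$$

**Step 2: the envelope decreases.** Taking $\mathbf u=\mathbf x_k^+$ in (3),

$$\begin{aligned}\psi_\gamma(\mathbf x_{k+1})&\le\psi(\mathbf x_k^+)+\rho\|\mathbf x_{k+1}-\mathbf x_k^+\|^2\\&=\psi_\gamma(\mathbf x_k)-\rho\|\mathbf x_k-\mathbf x_k^+\|^2+\rho\|\mathbf x_{k+1}-\mathbf x_k^+\|^2.\end{aligned}$$

Put $r_k=\rho\,\mathbb E\|\mathbf x_k-\mathbf x_k^+\|^2$ and $v_k=\mathbb E\psi_\gamma(\mathbf x_k)-\min\psi$. Testing (3) at a minimizer of $\psi$ gives $v_k\le\rho D^2$. Together with (8), this shows

$$r_k\le v_k-v_{k+1}+\frac b{k+1},\qquad0\le v_k\le\Delta,\tag{9}$$

with $b=2B$ and $\Delta=\rho D^2$.

**Step 3: summation.** Multiply (9) by $\theta_k$ and sum by parts, with $\theta_{-1}=0$. Since $\alpha\ge1$,

$$\sum_{k<K}\theta_kr_k\le\sum_{k<K}(\theta_k-\theta_{k-1})v_k+b\sum_{k<K}(k+1)^{\alpha-1}\le K^\alpha(\Delta+b).$$

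Dividing by $\sum_{k<K}\theta_k\ge K^{\alpha+1}/(\alpha+1)$ gives

$$\mathbb E\,r_\tau\le\frac{(\alpha+1)(\Delta+b)}K.\tag{10}$$

With (4), this is the theorem. ∎

**Remark.** Estimate (8) is weaker than a function-value bound. For a non-smooth $\psi$, a squared distance $\delta$ can mean an error of order $\sqrt\delta$ in $\psi$. Step 2 pays only $\rho\delta$, because it never evaluates $\psi$ at an iterate.

### 3.2 Proof of Theorem 2

Inequality (6) holds unchanged. Now $F_k$ is also $\rho$-strongly concave in $\mathbf y$, so its saddle point is unique, and the derivation of (7) gives

$$\tfrac\rho2\|\mathbf z^t-\mathbf z_k^+\|^2\le\langle\mathbf h^t,\mathbf z^t-\mathbf z_k^+\rangle.$$

Since $\mathbf h^t-2\rho(\mathbf z^t-\mathbf z_k)\in\mathcal A(\mathbf z^t)$, the Minty condition gives

$$\begin{aligned}\langle\mathbf h^t,\mathbf z^t-\mathbf z_*\rangle&\ge2\rho\langle\mathbf z^t-\mathbf z_k,\mathbf z^t-\mathbf z_*\rangle\\&=\rho\big(\|\mathbf z^t-\mathbf z_k\|^2+\|\mathbf z^t-\mathbf z_*\|^2-\|\mathbf z_k-\mathbf z_*\|^2\big).\end{aligned}$$

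Substituting both into $\|\mathbf z_k-\mathbf z_k^+\|^2\le2\|\mathbf z^t-\mathbf z_k\|^2+2\|\mathbf z^t-\mathbf z_k^+\|^2$, we get

$$\begin{aligned}\rho\|\mathbf z_k-\mathbf z_k^+\|^2\le{}&2\rho\|\mathbf z_k-\mathbf z_*\|^2-2\rho\|\mathbf z^t-\mathbf z_*\|^2\\&+2\langle\mathbf h^t,\mathbf z^t-\mathbf z_*\rangle+4\langle\mathbf h^t,\mathbf z^t-\mathbf z_k^+\rangle.\end{aligned}$$

Average over $t$, take expectations, and apply (6) with $\mathbf w=\mathbf z_*$ and with $\mathbf w=\mathbf z_k^+$. Because $\mathbf z_{k+1}$ is a uniformly sampled $\mathbf z^t$, we obtain (9) with

$$r_k=\rho\,\mathbb E\|\mathbf z_k-\mathbf z_k^+\|^2,\quad v_k=2\rho\,\mathbb E\|\mathbf z_k-\mathbf z_*\|^2,\quad\Delta=2\rho D^2,\quad b=6B.$$

Now (10) gives the second inequality of the theorem. The first follows from the optimality condition $2\rho(\mathbf z_k-\mathbf z_k^+)\in\mathcal S(\mathbf z_k^+)$. ∎

## 4 Examples for the Weakly Concave Case

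Our Theorem 2 agrees with the formulation in [10], but differs from Theorem 2 of [9] in two ways.

First, [9] defines $\mathbf z_k^+$ with the coefficient $\rho/2$, whereas its algorithm uses $1/(2\gamma)=\rho$. With $\rho/2$, the point need not be unique, even under the Minty condition. Take $\mathcal X=[0,1]$, $\mathcal Y=\{0\}$, $f=x-x^2/2$ and $\rho=1$. The subproblem centered at $x=1$ then has a constant objective.

Second, [9] does not assume the Minty condition. The need for some extra hypothesis is consistent with the exponential query lower bound in [1]. We give a direct counterexample by restricting to discs a quadratic that Grimmer et al. [6] used to study divergence of the proximal point method.

**Proposition 3.** *Let $\mathcal X=\mathcal Y$ be the closed unit disc in $\mathbb C\cong\mathbb R^2$, and let*

$$f(x,y)=\langle x,y\rangle-\tfrac12|x|^2+\tfrac12|y|^2.$$

*With exact gradients, Assumption 1 holds in Case W with $\rho=1$. Run Algorithm 1 from $\mathbf z_0=(1,i)$ with $c\le1$. Then $\|\mathbf z_k-\mathbf z_k^+\|\ge1/4$ for every $k$ and every outcome, whether $\mathbf z_k^+$ is a saddle point for the coefficient $\rho$ or for $\rho/2$.*

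*Proof.* Assumption 1 is immediate. We show by induction that $y_k=ix_k$ and $|x_k|=1$. Rotating both variables by the same angle preserves the problem, so in stage $k$ we may assume $\mathbf z_k=(1,i)$. If $y^t=ix^t$, the update is

$$x^{t+1}=\pi_{\mathcal X}[u],\qquad y^{t+1}=ix^{t+1},\qquad u=(1-\eta_k)x^t+\eta_k(2-ix^t).$$

Let $\mathcal C=\{w:\operatorname{Re}w\ge|w|/2\}$, a convex cone. Suppose $|x^t|=1$ and $x^t\in\mathcal C$, as is true for $t=0$. Then

$$\langle u,x^t\rangle=1-\eta_k+2\eta_k\operatorname{Re}x^t\ge1,$$

so $|u|\ge1$ and $|x^{t+1}|=1$. Also $2-ix^t\in\mathcal C$, since its real part is at least $1$ and its imaginary part lies in $[-1,1]$. As $\eta_k\le1$, both $u$ and $x^{t+1}$ lie in $\mathcal C$. Since $\mathbf z_{k+1}$ is one of the $\mathbf z^t$, the induction is complete.

Now let $(x^+,y^+)$ be a saddle point of the subproblem centered at $(1,i)$ with coefficient $\beta/2$, where $\beta\in\{1,2\}$. Let $r$ be its distance from $(1,i)$. By optimality over the disc, the gradient $y^+-x^++\beta(x^+-1)$ is a real multiple of $x^+$. Hence $\overline{x^+}(y^+-\beta)$ is real, while $i-\beta$ has imaginary part $1$. Therefore

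$$1\le\big|\overline{x^+}(y^+-\beta)-(i-\beta)\big|\le|y^+-i|+|x^+-1|\,|i-\beta|\le(1+\sqrt5)\,r\le4r.\qquad∎$$

For $c>1$, multiplying $f$ and $\rho$ by $1/c$ gives the same conclusion.

## 5 Conclusion

Under Assumption 1, the $O(1/\epsilon^6)$ bound of [9] for weakly-convex-concave problems follows from one comparison with a fixed saddle point and one evaluation of the Moreau envelope. A second comparison, with a Minty solution, handles weakly concave problems when such a solution exists. Without one, the algorithm can remain a constant distance from its proximal point forever.
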